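# Languages that No Cascade of Small Feedback Loops Can Recognize

Claude

*Autonomous unpublished manuscript*

## Abstract

The known limitations of Recurrent Cascade-Correlation (RCC) depend on its activation function. This paper proves limitations that come from the wiring. No cascade of self-connected units can follow a read-only two-way tape in real time, whatever its size, real weights and o-minimal activation functions. Neither monotonicity, continuity, boundedness nor an output margin is assumed. Among bounded, piecewise smooth networks that accept with a margin, this is the first step of a strict hierarchy: for every $k$, one feedback component with $k+1$ memory units recognizes a language that no cascade of components with at most $k$ memory units can recognize.

## 1 INTRODUCTION

A recurrent architecture is fixed by what its units compute and by how they are wired. RCC [Fahlman, 1991] allows no feedback except from a unit to itself, so that a network can be grown one unit at a time. Several recent architectures also confine feedback to single units or small groups of units [Li, 2018], [Beck, 2024], [Danieli, 2025]. All of them raise the same question: can many small feedback loops, placed in series, do the work of one large loop?

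Giles et al. [Giles, 1995] and Kremer [Kremer, 1996] found finite state automata (FSA) that RCC cannot represent. Their proofs use the monotonicity of the activation function, and some such assumption is unavoidable. If the states of an FSA are numbered $0,\dots,n-1$ and its symbols $s$ are integers, then the single unit $a(t+1)=\sigma(a(t)+ns)$ represents it, for any $\sigma$ with $\sigma(q+ns)=\delta(q,s)$. No one FSA can therefore expose a weakness of the wiring alone. This paper gives languages that do.

Section 2 describes the networks, and Section 3 the languages. Section 4 reviews earlier results. Section 5 studies cascades under oscillating input. Section 6 proves the limitation of RCC, and Section 7 proves the hierarchy. Section 8 draws conclusions.

## 2 CASCADE ARCHITECTURES

Consider numbered units which, on reading a symbol $s$, compute in turn

$$a_j(t+1)=\sigma_j\Big(\lambda_j(s)+\sum_{i<j}W_{ij}\,a_i(t+1)+\sum_i V_{ij}\,a_i(t)\Big).$$

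Unit $i$ is a *memory unit* if some $V_{ij}\ne0$. Draw an edge $i\to j$ whenever $W_{ij}$ or $V_{ij}$ is nonzero. The *feedback width* is the largest number of memory units in a strongly connected component of this graph. In RCC the matrix $V$ is diagonal, so the width is at most one.

Our lower bounds hold in a more general model. A *cascade* has a state $x=(x^1,\dots,x^N)$ made of *blocks* $x^j\in\mathbb R^{k_j}$. On reading $s$ it performs the updates

$$x^j\leftarrow f_s^j(x^1,\dots,x^j).$$

It starts from a fixed state, and accepts a string if the resulting state lies in a set $F$. Its *width* is $\max_j k_j$.

A network of feedback width $k\geq 1$ is a cascade of width $k$. To see this, list the components in topological order, take the memory units of each as a block, and add a last scalar block for the output. Making a fixed number of updates per symbol does not change the blocks.

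We consider two kinds of cascade.

A cascade is **tame** if its updates and $F$ are definable in an o-minimal expansion of the real field, that is, one whose definable subsets of $\mathbb R$ are finite unions of points and intervals [van den Dries, 1998]. Everything built from arithmetic, comparisons, exponentials and the error function is tame [Speissegger, 1999]. This includes threshold, logistic, tanh, ReLU, Gaussian and GELU units, with any real weights.

A cascade is **piecewise smooth** if each update is locally Lipschitz and agrees at each point with one of finitely many $C^2$ maps defined on the whole space. This class is closed under composition, and contains the smooth activations as well as ReLU. Such a cascade is *bounded* if its reachable states form a bounded set. It has a *margin* if the states reached by accepted strings are at positive distance from those reached by rejected strings.

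## 3 STACK MACHINES

Fix $m\ge2$. A *configuration* $Z=(Z^1,\dots,Z^m)$ consists of $m$ infinite stacks of bits, initially all zero. We write $Z^i_{\le d}$ for the top $d$ entries of stack $i$. There are two kinds of input symbol:

- A *bit*, 0 or 1, is pushed onto stack 1.
- A *move* $i\to i'$, with $i\ne i'$, transfers the top of stack $i$ to stack $i'$.

The language $L_m$ consists of the strings after which the top of stack 1 is 1. For $m=2$ the stacks are the two halves of a tape, and the moves shift a head along it.

A ReLU network of feedback width $m$ recognizes $L_m$, using a Cantor-set encoding as in [Siegelmann, 1995]. Memory unit $i$ holds $z_i=\sum_{d\ge1}2Z^i_d\,3^{-d}$. The top bit is

$$\tau_i=\mathrm{ReLU}(3z_i-1)-\mathrm{ReLU}(3z_i-2).$$

Popping gives $3z_i-2\tau_i$, and pushing $c$ gives $(z_i+2c)/3$. Thus for each symbol $s$ the required new value $z_{i,s}\in[0,1]$ is affine in the $z$'s and $\tau$'s. The update is

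$$z_i\leftarrow\sum_s \mathrm{ReLU}\big(z_{i,s}-1+[\text{the input is }s]\big).$$

This network is tame, piecewise smooth and bounded, and it has a margin.

## 4 PREVIOUS RESULTS CONCERNING THE POWER OF CASCADES

Kremer showed that an automaton represented by a sigmoid RCC network answers input of period $p$ with a period dividing $\mathrm{lcm}(p,2)$. Ring [Ring, 1997] found unrepresentable automata for each activation function of finite range, and stated an extension to continuous functions with finitely many fixed points. Knorozova and Ronca [Knorozova, 2024] showed that the regular languages of tanh cascades with positive self-weights are the star-free ones. They also raised the question of whether the architecture or the activation function is responsible for such limits.

Recent work treats diagonal linear recurrences [Shakerinava, 2026] and finite arithmetic [Nowak, 2026], where the algebraic theory of cascades [Krohn, 1965] applies. Merrill et al. [Merrill, 2026] separate linear from nonlinear recurrences under complexity assumptions. These results do not cover arbitrary nonlinear blocks over the reals, where even one block can retain the entire input.

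Other work limits a machine's total resources. Aanderaa [Aanderaa, 1974] proved that $k+1$ tapes are stronger than $k$ in real time (see also [Paul, 1982]), and Šíma [Šíma, 2021] separated networks with one and two analog neurons. In this paper the total number of state variables is unlimited.

The proofs below borrow several ideas. Oscillating input and induction along the cascade come from Kremer. Filling stacks at very different rates comes from Aanderaa. Section 6 uses the entropy theory of one-sided generators [Rokhlin, 1967]. Section 7 uses a return-time partition due to Mañé [Mañé, 1981], and is guided by the relation between entropy and Lyapunov exponents in [Ledrappier, 1985].

## 5 CASCADES UNDER OSCILLATING INPUT

The plan is to fill the stacks with random bits, and then use moves to make the blocks forget these bits one after another.

For each $j$ we shall choose a compact metric space $S_j$ that describes the first $j$ blocks. Sections 6 and 7 make different choices, and only the following properties are needed here:

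- $S_0$ is a point, and there are continuous projections $S_j\to S_{j-1}$.
- Each symbol acts continuously on each $S_j$, commuting with the projections.
- $S_N$ has a distinguished initial point.

We write $x^{\le j}$ for the projection of $x\in S_N$ to $S_j$. The spaces *decide* $L_m$ if some continuous function $S_N\to\{0,1\}$ gives the correct answer after every string.

Give the configurations the product topology, and let $\mu$ be the law under which all entries are independent fair bits. Every move preserves $\mu$. Let $\Omega$ be the closure of the set of pairs $(x,Z)$ reached by a common input string. It is compact, and every symbol maps it into itself. Define

$$P_j=\{\text{probability laws on }\Omega\text{ under which }Z\sim\mu\text{ and }x^{\le j}\text{ is independent of }Z\}.$$

Each $P_j$ is convex, weakly compact and preserved by moves. The reachable configurations are dense, so $\Omega$ projects onto all configurations and $\mu$ lifts to $\Omega$. Hence **$P_0$ is nonempty**. If the spaces decide $L_m$, then the top of stack 1 is a function of $x$ throughout $\Omega$, so **$P_N$ is empty**. Both theorems will follow once we can pass from $P_{j-1}$ to $P_j$.

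Suppose that $P_{j-1}$ is nonempty, and write $b=x^{\le j-1}$. Choose positive integers $n_2,\dots,n_m$, with sum $n_1$. Let $u$ be a string consisting of $n_i$ moves $1\to i$ for each $i\geq 2$. Our oscillating input is $uuu\cdots$.

Cesàro averaging shows that $P_{j-1}$ has $u$-invariant members. Let $\nu$ be an extreme point of the set of these. We check that $\nu$ is ergodic. Let $\varphi(b)$ be bounded, and let $\psi(Z)$ have mean zero and depend on the top $\ell$ entries of each stack. When $|t-t'|\ge2\ell$, the variables $\psi(u^tZ)$ and $\psi(u^{t'}Z)$ depend on disjoint entries of $Z$, which is independent of $b$. Thus the time averages of $\varphi(u^tb)\psi(u^tZ)$ tend to zero in $L^2$. It follows that $\int_A\varphi\psi\,d\nu=0$ for every invariant set $A$. Conditioning on such a set therefore gives another invariant member of $P_{j-1}$, and extremality forces $\nu(A)\in\{0,1\}$.

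Pass to the natural extension $(x_t,Z_t)_{t\in\mathbb Z}$, and let $\mathcal B$ be the $\sigma$-algebra generated by all the $b_t$. For each $T$, the sequence $(b_t)_{t\ge-T}$ is a function of $b_{-T}$, while $Z_0$ is a function of the independent variable $Z_{-T}$. We have proved:

**Lemma 1:** If $P_{j-1}$ is nonempty, then for any $n_2,\dots,n_m$ there is a two-sided stationary ergodic process with $(x_{t+1},Z_{t+1})=u(x_t,Z_t)$. Its law at each time lies in $P_{j-1}$, and each $Z_t$ is independent of $\mathcal B$.

Let $D_t$ denote the $n_1$ bits moved between times $t$ and $t+1$. Logarithms, entropy $H$ and mutual information $I$ are taken in base 2. If $\xi_t$ is a stationary, countably valued function of the process with $H(\xi_0)<\infty$, then

$$I\big(\xi_{[-d,0)};\,\xi_{[0,\infty)}\mid\mathcal B\big)=o(d).\tag{1}$$

Indeed, the chain rule expresses the left side as

$$\sum_{l=0}^{d-1}\Big(H(\xi_0\mid\xi_{[1,l]},\mathcal B)-H(\xi_0\mid\xi_{[1,\infty)},\mathcal B)\Big),$$

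and the terms tend to zero.

We next show that forgetting most of one stack is enough. Take a random pair $(x,Z)$ with law in $P_0$, a stack $i$, an integer $d>1/\varepsilon$, and a random point $\tilde x\in S_j$ on the same probability space. Suppose that:

(a) $I(\tilde x;Z^i_{\le d})\le\varepsilon d$;

(b) almost surely, $w\tilde x$ and $wx^{\le j}$ are within distance $\varepsilon$ for every string $w$ of at most $d$ moves.

Deal stack $i$ onto the other stacks in rotation, and let $w_t$ be the first $t$ moves. Let $\nu_\varepsilon\in P_0$ be the average, over $1\le t\le d$, of the laws of $w_t(x,Z)$.

Take a continuous $\varphi$ on $S_j$ and a $\psi$ as above, both bounded by 1, and put $c=m\ell$. For $c\le t\le d-c$, the value $\psi(w_tZ)$ depends only on the window $X_t$ formed by entries $t-c+1,\dots,t+c$ of $Z^i$. Distinct windows whose indices agree modulo $2c$ are independent. So (a) gives $\sum_tI(\tilde x;X_t)\le2c\varepsilon d$. By Pinsker's inequality,

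$$|\mathbb E\,\varphi(w_t\tilde x)\psi(w_tZ)|\le\sqrt{2I(\tilde x;X_t)}.$$

Averaging over $t$ and using (b), we obtain

$$\Big|\int\varphi(x^{\le j})\psi(Z)\,d\nu_\varepsilon\Big|\le\omega_\varphi(\varepsilon)+2c\varepsilon+2\sqrt{c\varepsilon},$$

where $\omega_\varphi$ is the modulus of continuity of $\varphi$. Every weak limit point of $\nu_\varepsilon$ as $\varepsilon\to0$ thus lies in $P_j$. This gives:

**Lemma 2:** If (a) and (b) can be met for every $\varepsilon>0$, then $P_j$ is nonempty.

## 6 CASCADES OF SELF-CONNECTED UNITS

**Theorem 1:** No tame cascade of width one recognizes $L_2$. In particular, no RCC network with tame activation functions and a thresholded output recognizes it, although a ReLU network of feedback width two does.

The states may be unbounded and the updates discontinuous, so we must first make the system compact. Call a set *definable* if it is first-order definable from the ordered field operations, the updates, $F$ and the initial state, with no further parameters. There are countably many such sets.

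Let $S_j$ be the space of ultrafilters on the Boolean algebra of definable subsets of $\mathbb R^j$. This is the usual space of types, and it is compact and metrizable. A point $x\in S_j$ decides consistently, for each definable $G$, whether "$x\in G$", and these conditions form a basis of clopen sets. A real state determines such a point. Preimages of definable sets under updates and projections are definable, so the requirements of Section 5 hold. Since $F$ is definable, the spaces decide $L_2$ if the cascade recognizes it.

Suppose that $P_{j-1}$ is nonempty, and apply Lemma 1 with $u$ the single move $1\to2$. Call a finite definable partition $\mathcal C$ of $\mathbb R^j$ *adapted* if each member meets each vertical line $\{b\}\times\mathbb R$ in an interval on which $f_u^j(b,\cdot)$ is weakly monotone. The interval may be empty or a single point. By the monotonicity and cell decomposition theorems [van den Dries, 1998, Chapter 3], every definable set is a union of members of some adapted partition.

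Let $c_t$ be the member of $\mathcal C$ containing $x_t^{\le j}$. The string $c_{[0,n]}$ specifies a member of

$$\mathcal C_n=\mathcal C\vee u^{-1}\mathcal C\vee\dots\vee u^{-n}\mathcal C.$$

The map $u$ sends vertical lines into vertical lines, and a monotone preimage of an interval is an interval. Hence the members of $\mathcal C_n$ also meet vertical lines in intervals.

Let $p_n$ be the conditional probability, given $\mathcal B$, of the observed value of $c_{[0,n]}$, and let $p=\lim p_n$. Shifting time forward cannot decrease $p$. By stationarity and ergodicity, $p$ is almost surely constant. There are two cases.

*Case 1: $p=0$ for some adapted partition.* Take any definable $G\subseteq\mathbb R^j$. By cell decomposition, its vertical sections have at most $r$ boundary points, for some $r$. So on each vertical line at most $r$ members of $\mathcal C_n$ meet both $G$ and its complement. Which members meet $G$, and which meet its complement, are definable properties of the line.

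Consequently $b_0$ determines a list of at most $r$ exceptional members of $\mathcal C_n$. Outside these, $b_0$ and $c_{[0,n]}$ decide whether $x_0^{\le j}\in G$. For any $\eta>0$, the probability of lying in an exceptional member is at most $r\eta+\Pr(p_n>\eta)$. This probability therefore tends to zero as $n\to\infty$.

As $G$ was arbitrary, $x_0^{\le j}$ is almost surely determined by $\mathcal B$ and $c_{[0,\infty)}$. The top $d$ entries of stack 2 at time 0 are the bits $D_{[-d,0)}$, and they are independent of $\mathcal B$. Applying (1) to $\xi_t=(c_t,D_t)$ gives

$$I\big(x_0^{\le j};D_{[-d,0)}\big)\le I\big(c_{[0,\infty)};D_{[-d,0)}\mid\mathcal B\big)=o(d).$$

Lemma 2 now applies with $i=2$ and $\tilde x=x_0^{\le j}$.

*Case 2: $p>0$ for every adapted partition.* For each such partition, $H(c_{[0,n]}\mid\mathcal B)\le\log(1/p)$ for all $n$. Let $X_t$ consist of the top $\ell$ entries of both stacks at time $t$. For $t=2\ell,4\ell,\dots$ these are disjoint parts of $Z_0$. Summing over such $t\le n$,

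$$\sum_tI(c_t;X_t)\le I(c_{[0,n]};Z_0\mid\mathcal B)\le\log(1/p).$$

The terms are equal by stationarity, so they are zero. Thus every event $x_0^{\le j}\in G$ is independent of $Z_0$. These events form a generating algebra, so the law of $(x_0,Z_0)$ already lies in $P_j$.

The two cases give:

**Lemma 3:** In a tame cascade of width one, with $m=2$, if $P_{j-1}$ is nonempty then so is $P_j$.

Theorem 1 follows by induction on the block number.

*Basis:* $P_0$ is nonempty.

*Assumption:* $P_{j-1}$ is nonempty.

*Proof:* Lemma 3 shows that $P_j$ is nonempty. Hence $P_N$ is nonempty, and the cascade cannot recognize $L_2$. $\square$

The argument also locates an error. Let $\Omega_r$ be the closure of the pairs reached by a string of bits followed by $r$ alternating runs of moves. The first run uses $1\to2$, and runs may be empty. The set $\Omega_1$ supports a member of $P_0$. Step $j$ can be carried out with Lemma 1 confined to $\Omega_{2j-1}$, and it produces a member of $P_j$ supported on $\Omega_{2j}$. Therefore:

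**Corollary 1:** A tame cascade of $N$ scalar blocks errs on some string consisting of bits followed by at most $2N$ runs of identical moves.

Next fix a topology and its activation functions, and let the weights vary. Correctness on a given string is a first-order condition on the weights. If every finite set of these conditions could be met, the compactness theorem would give weights meeting all of them in an elementary extension of the structure. The proof of Theorem 1 holds unchanged there, since it uses only o-minimality. Therefore:

**Corollary 2:** For every RCC topology with tame activation functions there is a length $T$ such that no choice of real weights agrees with $L_2$ on all strings of length at most $T$.

## 7 CASCADES OF LARGER FEEDBACK COMPONENTS

We now come to the hierarchy.

**Theorem 2:** If a bounded, piecewise smooth cascade recognizes $L_m$ with a margin, then one of its blocks has dimension at least $m$ and is not affine in its own state.

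Here block $j$ is called affine if every $f^j_s$ is affine in $x^j$, with coefficients that may depend on earlier blocks.

Let $S_j$ be the closure of the reachable values of $(x^1,\dots,x^j)$. Boundedness makes these spaces compact, and the margin means that they decide $L_m$. Suppose that $P_{j-1}$ is nonempty. Write $x^{\le j}=(b,y)$, with $y\in\mathbb R^k$.

Let $y[e]$ be the cube containing $y$ in the grid of side $2^{-e}$. Then $H(y[e])\le ke+O(1)$. Choose an integer $M\ge1$ such that every symbol is $2^{M-1}$-Lipschitz on $S_j$. The least rate at which the block can be made to remember a stack is

$$\rho=\inf_{\nu\in P_{j-1}}\ \min_i\ \liminf_{d\to\infty}\ \frac1d\,I_\nu\big(b,y[Md];\,Z^i_{\le d}\big)\in[0,1].$$

Let $\tilde x$ be a copy of $(b,y)$ drawn independently of $(x,Z)$ given $(b,y[Md])$. It has no more information about $Z^i_{\le d}$ than $(b,y[Md])$ has. It lies within $\sqrt k\,2^{-Md}$ of $(b,y)$, and after at most $d$ moves the distance is at most $\sqrt k\,2^{-d}$. Lemma 2 therefore yields:

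**Lemma 4:** If $\rho=0$, then $P_j$ is nonempty.

We shall show that $\rho>0$ requires $m$ different rates of expansion or contraction inside the block. For this we need an estimate on nearby trajectories.

Take a process from Lemma 1. The action of $u$ on block $j$ agrees at each point with one of finitely many $C^2$ maps $f_1,f_2,\dots$. Let $\iota_t$ be the least index with $y_{t+1}=f_{\iota_t}(b_t,y_t)$, and let $A_t$ be the derivative of that map with respect to $y$ at $(b_t,y_t)$. Let $L\ge2$ bound both $\|A_t\|$ and the Lipschitz constant of $u$ on $S_j$. Write $A_t^{(R)}=A_{t+R-1}\cdots A_t$.

We use Oseledets' theorem in its form for matrices that need not be invertible [Froyland, 2010]. For a bounded, two-sided, stationary ergodic sequence of $k\times k$ matrices, it provides at most $k$ distinct *exponents* in $[-\infty,\infty)$, and a stationary splitting of $\mathbb R^k$ with one subspace for each exponent. The matrix $A_t$ maps each subspace at time $t$ into its counterpart at time $t+1$, and onto it if the exponent is finite. For nonzero $v$ in a subspace, $R^{-1}\log|A_t^{(R)}v|$ tends to its exponent.

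Suppose that no exponent lies in $[\alpha,\beta]$. Let $E^-$ and $E^+$ be the sums of the subspaces with exponents below $\alpha$ and above $\beta$. By Oseledets' theorem for the restricted products, the singular values on each sum grow at the rates belonging to that sum. Hence there are constants $\kappa,R_0$ and an event $\Gamma$ of positive probability on which the projections onto $E^\pm$ have norm at most $\kappa$, and for all $R\ge R_0$,

$$|A_0^{(R)}v|\le\tfrac12\,2^{\alpha R}|v|\quad(v\in E^-),\qquad|A_0^{(R)}v|\ge2\cdot2^{\beta R}|v|\quad(v\in E^+).\tag{2}$$

Call $t$ a *visit* if the process shifted by $t$ lies in $\Gamma$. The process is aperiodic, because the $D_t$ are independent and nonconstant. We may therefore shrink $\Gamma$ so that visits are at least $R_0$ apart. Let $g_t$ be the time from the last visit at or before $t$ to the first visit after $t$. It is almost surely finite.

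Define a *record* $r_t$ as follows. If $t$ is not a visit, it is blank. If $t$ is a visit and the next is $t+R$, then

$$r_t=(R,\ \iota_t,\dots,\iota_{t+R-1},\ y_t[QR]),$$

where the integer $Q$ is chosen below. For each $R$ there are $2^{O(R)}$ possible records, and $R$ has finite mean by Kac's lemma. So $H(r_0)<\infty$.

Compare two realizations with the same sequence $(b_t)$, and let $v_t$ be the difference of their values of $y_t$. Always $|v_{t+1}|\le L|v_t|$. Suppose their records agree at a visit $t$. They then use the same $C^2$ maps for the next $R$ steps, and Taylor's formula gives

$$|v_{t+R}-A_t^{(R)}v_t|\le C^R|v_t|^2\le C^R\sqrt k\,2^{-QR}|v_t|,$$

with $C$ independent of $Q$. Decompose $v=v^++v^-$ along the splitting of the first realization, and put $\|v\|=\max(|v^+|,|v^-|)$. At visits, this norm is uniformly comparable to the Euclidean norm. Choose $Q$ so large that both components of the error above are at most $\frac12 2^{\alpha R}\|v_t\|$, for every $R\ge1$.

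Call $v$ *rising* if $|v^+|\ge|v^-|$. From (2) we obtain two facts:

- If $v_t$ is rising, then $v_{t+R}$ is rising and $\|v_{t+R}\|\ge2^{\beta R}\|v_t\|$.
- If $v_{t+R}$ is not rising, then $\|v_{t+R}\|\le2^{\alpha R}\|v_t\|$.

Now let the records agree throughout $[p,q]$, and let $p\le t\le q$. If $[p,t]$ contains no visit, then $t-p\le g_p$ and $|v_t|\le L^{g_p}|v_p|$. Otherwise let $p'$ and $t'$ be its first and last visits, and let $q'$ be the first visit at or after $q$. If $v_{t'}$ is rising, it remains so at every visit up to $q'$. If not, it was not rising at any visit from $p'$ to $t'$. Hence

$$\|v_{t'}\|\le\max\big(2^{\alpha(t'-p')}\|v_{p'}\|,\ 2^{-\beta(q'-t')}\|v_{q'}\|\big).$$

Applying the Lipschitz bound from $p$ to $p'$, from $t'$ to $t$, and from $q$ to $q'$, we arrive at:

**Lemma 5:** Suppose no exponent lies in $[\alpha,\beta]$. There is a constant $K$ such that, outside a null set, any two realizations with the same $(b_t)$ and the same records on $[p,q]$ satisfy, for $p\le t\le q$,

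$$|v_t|\le K^{g_p+g_t+g_q}\max\big(2^{\alpha(t-p)}|v_p|,\ 2^{-\beta(q-t)}|v_q|\big).\tag{3}$$

Assume now that $\rho>0$. Put $\theta=\rho/2$, and choose integers $J>2kM/\theta$ and $B>4J/\theta$. Apply Lemma 1 with $n_i=B^i$ for $2\le i\le m$. By the choice of $B$, the $m$ intervals

$$\Lambda_1=\Big[\frac{Mn_1}{2J},\frac{2Mn_1}{\theta}\Big],\qquad\Lambda_i=\Big[-\frac{2Mn_i}{\theta},-\frac{Mn_i}{2J}\Big]\quad(2\le i\le m)$$

are pairwise disjoint. We claim that each contains an exponent. The reason is that, without one, a single reading of the block would hold $J$ separate portions of data, which is more than its entropy allows.

Suppose first that $i\ge2$ and that $\Lambda_i=[\alpha,\beta]$ contains no exponent. Take the records of Lemma 5, and put $\xi_t=(D_t,r_t)$. Let $n\to\infty$, with $d=n_in$ and $n'=\lceil\theta n\rceil$. Set

$$Y=y_{Jn}[2Md],\qquad Y_h=y_{hn}[Md],\qquad U_h=\xi_{[(h-1)n,\,hn-n')},\qquad V_h=\xi_{[hn-n',\,Jn]}.$$

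Fix $1\le h\le J$. The top $d$ entries of stack $i$ at time $hn$ arrived during the preceding $n$ periods. All but $n_in'$ of them are determined by $U_h$. They are also independent of $\mathcal B$. The definition of $\rho$ thus gives

$$I(Y_h;U_h\mid\mathcal B)\ge\rho d-n_in'-o(n)=\theta d-o(n).$$

The stretches $U_h$ and $V_h$ are adjacent, so $I(U_h;V_h\mid\mathcal B)=o(n)$ by (1). The chain rule yields

$$I(Y_h;U_h\mid V_h,\mathcal B)\ge\theta d-o(n).\tag{4}$$

Next apply (3) with $p=hn-n'$, $t=hn$ and $q=Jn$, to two realizations that agree on $(b_t)$, $V_h$ and $Y$. Here

$$\alpha(t-p)\le-2Md,\qquad|v_p|=O(1),\qquad-\beta(q-t)\le Md/2,\qquad|v_q|\le\sqrt k\,2^{-2Md}.$$

The event $g_p+g_t+g_q\le\sqrt n$ has probability tending to one. On this event, (3) gives $|v_t|\le2^{-Md}$ for large $n$, which leaves at most $3^k$ possible values of $Y_h$. Off this event there are $2^{O(n)}$ possible values. Therefore

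$$H(Y_h\mid Y,V_h,\mathcal B)=o(n).\tag{5}$$

Together, (4) and (5) show that $I(Y;U_h\mid V_h,\mathcal B)\ge\theta d-o(n)$. Since $V_{h-1}$ contains both $U_h$ and $V_h$,

$$H(Y\mid V_h,\mathcal B)-H(Y\mid V_{h-1},\mathcal B)\ge\theta d-o(n).$$

Summing over $h=1,\dots,J$ gives

$$J\theta d-o(n)\le H(Y)\le2kMd+O(1),$$

contrary to the choice of $J$.

For $i=1$ the argument is reflected in time. Take $d=n_1n$ and

$$Y=y_{-Jn}[2Md],\quad Y_h=y_{-hn}[Md],\quad U_h=\xi_{(-hn+n',\,-(h-1)n]},\quad V_h=\xi_{[-Jn,\,-hn+n']}.$$

The top $d$ entries of stack 1 at time $-hn$ leave during the next $n$ periods. All but $n_1(n'+1)$ of them are determined by $U_h$, so (4) holds. Use (3) with $p=-Jn$, $t=-hn$ and $q=-hn+n'$. Now

$$\alpha(t-p)\le Md/2,\qquad|v_p|\le\sqrt k\,2^{-2Md},\qquad-\beta(q-t)\le-2Md,\qquad|v_q|=O(1).$$

So (5) holds too, and the same sum gives a contradiction. This proves the claim. There are thus $m$ distinct exponents, and $k\ge m$.

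Finally, suppose the block is affine, of any dimension. Take $A_t$ to be the matrix by which $u$ acts on the block at $b_t$. Then $v_{t+1}=A_tv_t$ exactly. Since $v_t$ stays bounded, it lies in the sum of the subspaces with nonpositive exponents. Using this sum as $E^-$, the first inequality of (2) holds on a suitable $\Gamma$ for any $\alpha>0$, and it gives (3) with only the first term. Hence (3) holds for $[\alpha,\beta]=\Lambda_1$, whether or not an exponent lies there. The argument for $i=1$ then contradicts $\rho>0$. We have shown:

**Lemma 6:** If $\rho>0$, then block $j$ has dimension at least $m$ and is not affine.

To prove Theorem 2, suppose that every block is affine or has dimension less than $m$, and use induction on the block number.

*Basis:* $P_0$ is nonempty.

*Assumption:* $P_{j-1}$ is nonempty.

*Proof:* Lemma 6 gives $\rho=0$, and Lemma 4 then shows that $P_j$ is nonempty. Hence $P_N$ is nonempty, which is impossible because the spaces decide $L_m$. $\square$

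## 8 CONCLUSIONS

Section 3 and Theorem 2 show that the feedback width needed for $L_m$ is exactly $m$, among bounded, piecewise smooth networks with a margin. Each additional memory unit inside a feedback component therefore adds power that no number of smaller components can supply. Nor can it be supplied by other activation functions, real weights, a constant number of extra steps per symbol, or bounded linear recurrent layers of any dimension.

For RCC itself, Theorem 1 removes the assumptions of continuity, boundedness and margin. Each automaton of Giles et al. and Kremer becomes representable once the activation function is suitably changed. The two-way tape remains out of reach for every tame choice, so this limitation belongs to the wiring.

Three questions are left open. First, it is not known whether Theorem 2 holds for all tame cascades, without boundedness or a margin. Second, the networks of Section 3 are piecewise linear. The lower bounds apply to tanh networks, but we have not shown that tanh networks by themselves form a strict hierarchy. Third, both theorems concern real time, and the least slowdown with which width $k$ can simulate width $k+1$ remains to be determined.

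## References

- S.O. Aanderaa, On k-tape versus (k−1)-tape real time computation, in: *Complexity of Computation*, SIAM-AMS Proceedings 7 (1974) 75-96.
- M. Beck et al., xLSTM: Extended long short-term memory, in: *Advances in Neural Information Processing Systems 37* (2024).
- F. Danieli et al., ParaRNN: Unlocking parallel training of nonlinear RNNs for large language models, preprint (2025).
- L. van den Dries, *Tame Topology and O-minimal Structures* (Cambridge University Press, 1998).
- S. Fahlman, The recurrent cascade-correlation architecture, in: *Advances in Neural Information Processing Systems 3* (1991) 190-196.
- G. Froyland, S. Lloyd and A. Quas, Coherent structures and isolated spectrum for Perron-Frobenius cocycles, *Ergodic Theory and Dynamical Systems*, 30 (2010) 729-756.
- C.L. Giles, D. Chen, G.Z. Sun, H.H. Chen, Y.C. Lee and M.W. Goudreau, Constructive learning of recurrent neural networks: Limitations of recurrent cascade correlation and a simple solution, *IEEE Transactions on Neural Networks*, 6 (4) (1995) 829-836.
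- N.A. Knorozova and A. Ronca, On the expressivity of recurrent neural cascades, in: *Proceedings of AAAI* (2024), arXiv:2312.09048.
- S.C. Kremer, Finite state automata that recurrent cascade-correlation cannot represent, in: *Advances in Neural Information Processing Systems 8* (1996).
- K. Krohn and J. Rhodes, Algebraic theory of machines I, *Transactions of the American Mathematical Society*, 116 (1965) 450-464.
- F. Ledrappier and L.-S. Young, The metric entropy of diffeomorphisms II, *Annals of Mathematics*, 122 (1985) 540-574.
- S. Li, W. Li, C. Cook, C. Zhu and Y. Gao, Independently recurrent neural network (IndRNN), in: *Proceedings of CVPR* (2018).
- R. Mañé, A proof of Pesin's formula, *Ergodic Theory and Dynamical Systems*, 1 (1981) 95-102.
- W. Merrill, H. Jiang, Y. Li, A. Lin and A. Sabharwal, Why are linear RNNs more parallelizable?, arXiv:2603.03612 (2026).
- F. Nowak, R. Cotterell and R. Boumasmoud, An algebraic view of the expressivity of recurrent language models, arXiv:2606.01765 (2026).
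- W.J. Paul, On-line simulation of k+1 tapes by k tapes requires nonlinear time, *Information and Control*, 53 (1982) 1-8.
- M. Ring, RCC cannot compute certain FSA, even with arbitrary transfer functions, in: *Advances in Neural Information Processing Systems 10* (1997) 619-625.
- V.A. Rokhlin, Lectures on the entropy theory of measure-preserving transformations, *Russian Mathematical Surveys*, 22 (5) (1967) 1-52.
- M. Shakerinava, B. Khavari, S. Ravanbakhsh and S. Chandar, The expressive limits of diagonal SSMs for state-tracking, arXiv:2603.01959 (2026).
- H.T. Siegelmann and E.D. Sontag, On the computational power of neural nets, *Journal of Computer and System Sciences*, 50 (1995) 132-150.
- J. Šíma, Stronger separation of analog neuron hierarchy by deterministic context-free languages, arXiv:2102.01633 (2021).
- P. Speissegger, The Pfaffian closure of an o-minimal structure, *Journal für die reine und angewandte Mathematik*, 508 (1999) 189-211.
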